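# The Minimax Regret of Locally Private Linear Contextual Bandit, without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Simchi-Levi and Wang (2024) showed that linear contextual bandit with i.i.d. contexts admits regret $\sqrt T(\ln T)^{O(d)}$ under local privacy. The best bound published since is $\tilde O(d^{3/2}\sqrt T/\alpha)$, where $\alpha$ is the privacy parameter. We give a policy with regret at most $Cd\sqrt{T\ln A}/\alpha$ for $A$ actions, where $C$ is an absolute constant. It runs in polynomial time and collects one private bit per period. For every fixed $A\ge2$, the minimax regret is then $\Theta(\min\{d\sqrt T/\alpha,\ T^{5/6}\alpha^{-1/3},\ T\})$ for all $d$, $T$ and $\alpha\le1$. We also show that a factor $\sqrt{\ln T}$ is unavoidable when the context distribution may change over time. The policy uses private bits to sample from a Gibbs measure built on the unknown context distribution, and recovers the reward model by integration by parts.

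## 1. Introduction

In linear contextual bandit, a learner repeatedly sees a context, picks one of $A$ actions, and earns a reward whose mean is linear in a $d$-dimensional feature vector. Under local differential privacy (LDP), each user randomizes their data before the learner may store it.

The first general guarantee under LDP was $\tilde O(T^{3/4})$ (Zheng et al. 2020). Li, Simchi-Levi and Wang (2024, Theorem 4) reached the exponent $1/2$, with a bound of roughly $A^2d^5(C\ln T)^{d+2}\sqrt T/\alpha$. Chen and Rakhlin (2025) obtained $\tilde O(d^{3/2}\sqrt T/\alpha)$ in exponential time, together with a two-action lower bound of order $d\sqrt T/\alpha$. Chen et al. (2025) obtained $\tilde O(d^{5/2}\sqrt T/\alpha)$ in polynomial time, under approximate LDP. Even for two actions, these results leave a gap of $\sqrt d$ and additional logarithmic factors.

This paper has two contributions.

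1. **Upper bound.** We give a polynomial-time policy that is purely $\alpha$-LDP and has regret
$$O\big(d\sqrt{T\ln A}/\alpha\big)$$
(Theorem 3). The bound has no factor of $\ln T$, $\ln d$ or $\ln(1/\alpha)$, and no additive term. Each user sends one bit through a channel selected before any data are seen. With a short argument for small horizons, this determines the minimax regret up to a constant for every fixed $A$ (Theorem 4).
2. **Lower bound.** If contexts are independent but not identically distributed, regret of order $d\sqrt{T\ln(\alpha^2T/d^3)}/\alpha$ is unavoidable (Theorem 1). Hence our upper bound cannot follow from any analysis that also covers non-stationary contexts.

Section 2 gives the lower bound. Section 3 reduces regret to an estimation oracle, Section 4 constructs the oracle, and Section 5 lists open questions. Proofs are in the supplementary material.

### 1.1. Model specification and definitions

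We use the model of Li et al. (2024). Contexts $x_t\in\mathcal X$ are i.i.d. from an unknown law $P_{\mathcal X}$. The action set $\mathcal A$ has size $A\ge2$. Action $a_t$ yields a reward $y_t\in[-1,1]$ with conditional mean
$$f^*(x_t,a_t)=\langle\phi(x_t,a_t),\theta^*\rangle,\qquad \|\phi(x,a)\|_2\le1,\quad\|\theta^*\|_2\le1,$$
where $\phi$ is known and $\theta^*$ is not. The regret of a policy is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_af^*(x_t,a)-f^*(x_t,a_t)\Big].$$

**Definition 1.** Let $\alpha\in(0,1]$. A policy is *$\alpha$-LDP* if it has the following form, given a public seed independent of the data.

1. The action $a_t$ is drawn from a law that depends on $x_t$ and the earlier messages $b_1,\dots,b_{t-1}$.
2. The message $b_t$ is drawn from a channel $Q_t(\cdot\mid x_t,a_t,y_t)$, which may depend on the earlier messages. It satisfies $Q_t(\cdot\mid x,a,y)\le e^\alpha Q_t(\cdot\mid x',a',y')$ for all pairs of inputs.

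The seed is only a convenience. In the original definition it can be attached to the first message, at the cost of one period.

We write $\lesssim$ for inequality up to an absolute constant, $\mathbb E_x$ for expectation over $x\sim P_{\mathcal X}$, and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

### 1.2. Related works

Two of the results above are more general than ours in other respects. Chen and Rakhlin (2025) allow adversarial contexts, and Chen et al. (2025) allow generalized linear rewards. Han et al. (2021) obtain $\sqrt T$ regret under eigenvalue conditions, which we do not impose. Richard (2026) studies the tabular case.

Like Li et al. (2024), we use action elimination in the style of Foster et al. (2018). Tying the confidence level to the ratio of epoch length to horizon follows Audibert and Bubeck (2009). Our lower bound combines the instance of Chen and Rakhlin (2025) with the geometrically growing features that Li, Wang and Zhou (2019) used without privacy.

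The oracle draws on several known tools:

- Kashin's representation was applied to private mean estimation by Feldman, Guzmán and Vempala (2021) and by Chen, Kairouz and Özgür (2020).
- Our Markov chain is a coordinate version of the proximal sampler of Lee, Shen and Tian (2021).
- Its acceptance rule is the Poisson device of Beskos, Papaspiliopoulos and Roberts (2006). Chen et al. (2026) use a related rule to sample from stochastic gradients.
- Mixing is derived from Ascolani, Lavenant and Zanella (2024), and variances are bounded by the method of Kipnis and Varadhan (1986).

Exponentials of support functions also underlie the universal barrier of Nesterov and Nemirovskii (1994). Stein's identity was used for single-index bandits by Kang et al. (2025). What we add is the choice of potential, its exact simulation from private bits, and the resulting estimator and analysis.

## 2. Motivating negative results

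### 2.1. Fundamental limits of changing context distributions

**Theorem 1.** *Let $1\le L\le T$, with $d\ge2$ if $L>1$. Suppose contexts are independent and their law may change at $L-1$ times fixed in advance. There is a feature map for which every $\alpha$-LDP policy has, on some instance,*
$$\mathrm{Reg}\gtrsim\min\Big\{\frac{d\sqrt{LT}}{\alpha},\ \frac{T}{3^L\sqrt d}\Big\}.$$

The case $L=1$ is the known bound for i.i.d. contexts. When $d\ge2$ and $\alpha^2T\ge2d^3$, take $L=\lceil c\ln(\alpha^2T/d^3)\rceil$ for a small constant $c$. This gives $\mathrm{Reg}\gtrsim d\sqrt{T\ln(\alpha^2T/d^3)}/\alpha$.

### 2.2. Discussion: avoiding matrix estimation

The regression methods of Li et al. (2024) and Chen et al. (2025) estimate $d\times d$ matrices that describe the context distribution. Privacy noise in such a matrix is about $\sqrt d$ times larger in operator norm than entrywise, and this enters their regret.

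We never estimate such a matrix. We only draw samples from a measure whose covariance plays its role. This is where i.i.d. contexts are used: they keep the measure fixed within an epoch, so a Markov chain can converge to it.

## 3. Action elimination framework

### 3.1. Locally private oracle with confidence intervals

Let $g(x,a,a')=f^*(x,a)-f^*(x,a')$. For an absolute constant $C_*\ge1$, put
$$\mathcal E(n,\delta)=C_*\frac d\alpha\sqrt{\frac{\ln(A/\delta)}{n}}.$$

**Definition 2.** An oracle receives nonempty active sets $S(x)\subseteq\mathcal A$, current widths $w:\mathcal X\to[0,1]$, a level $\delta\in(0,1/4]$, and a real budget $n\ge4d^2\ln(A/\delta)$. It returns widths $\Delta(x)\ge0$ and estimates $\hat g(x,a,a')$ with $\hat g(x,a,a)=0$. It is *valid* if the following hold.

1. (Privacy and cost.) It is $\alpha$-LDP and plays only actions in $S(x_t)$. The number of periods it uses depends only on $(n,\delta)$ and its own fresh seed, and has mean $O(n)$.
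2. (Utility.) There are functions $\bar\Delta,\chi\ge0$, determined by the instance and the input, with
$$\mathbb E_x\bar\Delta\le\mathcal E(n,\delta),\qquad \mathbb E_x\chi\lesssim\delta\big(\mathcal E(n,\delta)+\mathbb E_xw\big).$$
For each fixed $x$, with probability at least $1-\delta$:
   - (a) $\Delta(x)\le\bar\Delta(x)$;
   - (b) if $\Delta(x)\le w(x)$, then $|\hat g(x,a,a')-g(x,a,a')|\le\Delta(x)+\chi(x)$ for all $a,a'\in S(x)$.

The intervals need not hold simultaneously over contexts. They may also miss by an unknown amount $\chi$, provided its average is small.

### 3.2. The action elimination algorithm

Assume $T\ge4d^2\ln(4A)$. Let $n_1<\dots<n_{\tau_0}=T$ be the numbers of the form $n=T4^{-j}$, $j=0,1,\dots$, that satisfy $n\ge4d^2\ln(4AT/n)$. Set $\delta_\tau=n_\tau/(4T)$.

> **Algorithm 1.** Start with $S_1\equiv\mathcal A$ and $w_1\equiv1/2$. For $\tau=1,\dots,\tau_0$:
>
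> 1. Run the oracle on $(S_\tau,w_\tau,\delta_\tau,n_\tau)$ to obtain $(\hat g,\Delta)$.
> 2. If $\Delta(x)>w_\tau(x)$, keep the active set and width at $x$ unchanged.
> 3. Otherwise choose $\hat a\in\arg\min_{a\in S_\tau(x)}\max_{a'\in S_\tau(x)}\hat g(x,a',a)$ and set
> $$S_{\tau+1}(x)=\{a\in S_\tau(x):\hat g(x,\hat a,a)\le\Delta(x)\},\qquad w_{\tau+1}(x)=\Delta(x).$$
>
> Stop after $T$ periods. If periods remain after the last epoch, play any active action.

Ties are broken by a fixed rule. Each user evaluates steps 2 and 3 only at their own context.

**Theorem 2.** *With a valid oracle, Algorithm 1 is $\alpha$-LDP and $\mathrm{Reg}\lesssim\sum_{\tau\le\tau_0}n_\tau\,\mathcal E(n_\tau,\delta_\tau)$.*

Late epochs use a constant failure probability. This is affordable because a failure costs at most the reward range of the current active set, which is already small.

## 4. Gibbs instrumental regression (GIR)

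Fix an input $(S,w,\delta,n)$ and set
$$D=2d,\quad \epsilon=\alpha/3,\quad \ell=\ln(A/\delta),\quad \beta=\epsilon\sqrt n,\quad h=\sqrt{D/n},\quad \kappa=\ell+\ln D .$$
Then $\beta h=\epsilon\sqrt D$. Also $\kappa\le D\ell\le h^{-2}$, because $n\ge D^2\ell$.

### 4.1. Key idea: a Gibbs measure of the average width

We first flatten the features. By Kashin's theorem (see Lyubarskii and Vershynin 2010, Theorem 2.2), there are an absolute constant $K$ and a matrix $F\in\mathbb R^{d\times D}$ with orthonormal rows such that every vector in the unit ball equals $KF\psi$ for some $\psi$ with $\|\psi\|_\infty\le D^{-1/2}$. Let $\psi(x,a)$ be the shortest such vector for $\phi(x,a)$, and let $\vartheta=KF^\top\theta^*$. Then
$$f^*(x,a)=\langle\psi(x,a),\vartheta\rangle,\qquad\|\vartheta\|_2\le K .$$

Let $\Gamma(x)$ be the symmetric family of vectors $v_{aa'}=\frac12(\psi(x,a)-\psi(x,a'))$, indexed by $(a,a')\in S(x)^2$. Define
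$$f_x(z)=\max_{v\in\Gamma(x)}\langle v,z\rangle,\qquad M_x=\frac1{|S(x)|^2}\sum_{v\in\Gamma(x)}vv^\top,\qquad r_x(z)=\sqrt{(w(x)+h)^2+z^\top M_xz}.$$
With $G\sim N(0,I_D)$, the potential is
$$U(z)=\tfrac12\,\mathbb E_x\big[\mathbb E_Gf_x(z+hG)+r_x(z)\big].$$
For $\kappa\le\lambda\le h^{-2}$, put $V_\lambda(z)=\beta U(z)+\lambda\|z\|_2^2/2$ and $\nu_\lambda\propto e^{-V_\lambda}$. Write $V=V_\kappa$ and $\nu=\nu_\kappa$, and let $\Sigma$ be the covariance of $\nu$.

Integration by parts gives
$$\beta\,\mathbb E_\nu\big[z\,\nabla U(z)^\top\big]=I-\kappa\Sigma. \tag{1}$$
This identity serves two purposes. Its trace bounds the average width of the active sets by $O(D/\beta)$. Applied to $\vartheta$, it turns measurements of $\langle\nabla U(z),\vartheta\rangle$ into an estimate of $\vartheta$ with bias $-\kappa\Sigma\vartheta$, without inverting a matrix.

The noise scale and the bias at a context are
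$$\sigma(x)=\max_{v\in\Gamma(x)}\|v\|_\Sigma,\qquad \mu(x)=\max_{v\in\Gamma(x)}\langle v,\kappa\Sigma\vartheta\rangle .$$

**Lemma 1.**

- (a) *$U$ is even, convex and $C^2$, with $|\partial_iU|\le D^{-1/2}$ and $\partial_{ii}U\le(h\sqrt D)^{-1}$.*
- (b) $\mathbb E_x\sigma\le8D/\beta$.
- (c) *$\Sigma\preceq I/\kappa$, and $\mu(x)\le K\sqrt\kappa\,\sigma(x)$ for every $x$.*
- (d) $\mathbb E_x\big[\mu\,\mathbf 1\{\sigma\le w\}\big]\le4KA\sqrt{\kappa/D}\,\big(\mathbb E_xw+D/\beta\big)$.

We need $\kappa\ge\ln D$ for the chain to mix within the budget, so part (c) alone would lose a factor $\sqrt{\ln D}$. Part (d) removes this loss, and it is the reason for including $r_x$ in the potential.

### 4.2. Overview of the algorithm

Let $m$ be the least odd integer with $m\ge\log_2(2A^2/\delta)$, so that $m\lesssim\ell$. Let $J=\lceil n/m\rceil$.

> **Algorithm 2 (GIR).** Obtain $z$ from Warmup. For $j=1,\dots,m$:
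>
> 1. Set $\zeta_j=z$ and $\hat\vartheta_j=0$.
> 2. (Block $j$.) Repeat $J$ times: $o\leftarrow\mathrm{Query}(z,0)$, then $\hat\vartheta_j\leftarrow\hat\vartheta_j+(\sqrt n/J)\,o\,z$, then $z\leftarrow\mathrm{Step}_\kappa(z)$.
> 3. Apply $\mathrm{Step}_\kappa$ another $\lceil4000n/\kappa\rceil$ times.
>
> Return the output of Aggregate.

### 4.3. The Query subroutine

Each call uses one new user.

> **Query$(z,i)$**, for $i\in\{0,1,\dots,D\}$. The server draws a uniform sign $s$. A user with context $x$ proceeds as follows.
>
> 1. With probability $1/2$, draw $G$ and choose the pair $(a,a')\in S(x)^2$ that maximizes $\langle v_{aa'},z+hG\rangle$. Otherwise choose each pair with probability $2\langle v_{aa'},z\rangle_+/(|S(x)|^2r_x(z))$, placing any remaining mass on a pair with $a=a'$.
> 2. Play $a_t=a$ if $s=1$, and $a_t=a'$ otherwise.
> 3. Send $b\in\{\pm1\}$ with mean $\epsilon y_t$ if $i=0$, and with mean $\epsilon\sqrt D\,\psi_i(x,a_t)$ if $i\ge1$.
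>
> The output is $o=sb$.

**Proposition 1.** *The channel in step 3 is $\alpha$-LDP. The output has mean $\epsilon\langle\nabla U(z),\vartheta\rangle$ if $i=0$, and mean $\epsilon\sqrt D\,\partial_iU(z)$ if $i\ge1$.*

### 4.4. The Step subroutine

Identity (1) holds for the exact measure $\nu$, so we use a chain with no discretization error. Write $(z_{-i},t)$ for $z$ with its $i$th coordinate replaced by $t$.

> **Step$_\lambda(z)$.**
>
> 1. Draw $i$ uniformly from $[D]$ and $\omega\sim N(z_i,h^2)$. Put $c=\omega/(1+\lambda h^2)$ and $\varsigma^2=h^2/(1+\lambda h^2)$.
> 2. Draw $\xi\in\mathbb R$ with density proportional to $\exp(-\xi^2/(2\varsigma^2)+|\xi|/h)$. Then draw $N\sim\mathrm{Poisson}(2|\xi|/h)$.
> 3. Call $\mathrm{Query}((z_{-i},c+u\xi),i)$ $N$ times, each with a fresh $u\sim\mathrm{Unif}[0,1]$.
> 4. If no output equals $\mathrm{sign}(\xi)$, return $(z_{-i},c+\xi)$. Otherwise return $z$.

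Let $P_\lambda$ be the transition kernel, and let $\mathcal D_\lambda(f)=\langle f,(I-P_\lambda)f\rangle_{\nu_\lambda}$. For $z\sim\nu_\lambda$ and $\omega\sim N(z_i,h^2)$, let $\mathbb E_i$ denote conditional expectation given $(z_{-i},\omega)$.

**Lemma 2.** *A step uses at most $4$ periods in expectation. The kernel $P_\lambda$ is reversible with respect to $\nu_\lambda$ and positive semidefinite. Moreover:*

- (a) $\mathcal D_\lambda(f)\ge e^{-4}D^{-1}\sum_i\mathbb E(f-\mathbb E_if)^2$;
- (b) $\mathrm{KL}(pP_\lambda\|\nu_\lambda)\le\big(1-\frac\lambda{500n}\big)\mathrm{KL}(p\|\nu_\lambda)$ *for every law $p$;*
- (c) *on mean-zero functions in $L^2(\nu_\lambda)$, the norm of $P_\lambda$ is at most $1-\frac\lambda{1000n}$.*

### 4.5. The Warmup subroutine

To keep the warm-up cost linear in $n$, we lower $\lambda$ gradually.

> **Warmup.** Let $R=\lfloor\log_2(1/(\kappa h^2))\rfloor$ and $\lambda_r=2^r\kappa$. Draw $z\sim N(0,I/\lambda_R)$. For $r=R,\dots,0$, apply $\mathrm{Step}_{\lambda_r}$ to $z$ a total of $\lceil(500n/\lambda_r)\ln(4^{r+2}D/\delta^2)\rceil$ times.

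**Lemma 3.** *Warmup makes $O(n)$ steps, and its output is within total variation $\delta/2$ of $\nu$.*

### 4.6. The Aggregate subroutine

The first lemma bounds the error of a single block.

**Lemma 4.** *If block $j$ starts from $\nu$, then for every $v\in\mathbb R^D$,*
$$\mathbb E\big\langle v,\hat\vartheta_j-\vartheta+\kappa\Sigma\vartheta\big\rangle^2\lesssim m\|v\|_\Sigma^2 .$$

The blocks are combined by medians, and the samples $\zeta_j$ estimate the unknown scale $\|v\|_\Sigma$.

> **Aggregate.** For a large absolute constant $C_1$, return
> $$\hat g(x,a,a')=2\operatorname*{median}_{j\le m}\langle v_{aa'},\hat\vartheta_j\rangle,\qquad \Delta(x)=C_1\sqrt\ell\,\max_{v\in\Gamma(x)}\operatorname*{median}_{j\le m}|\langle v,\zeta_j\rangle| .$$

**Lemma 5.** *GIR is a valid oracle. Its sequence of channel indices is determined by $(n,\delta)$ and the seed.*

### 4.7. Consequences for locally private linear contextual bandit

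**Theorem 3 (main theorem).** *There is an absolute constant $C$ such that, for all $d,T\ge1$, $A\ge2$ and $\alpha\in(0,1]$, some $\alpha$-LDP policy satisfies*
$$\mathrm{Reg}\le C\,\frac{d\sqrt{T\ln A}}{\alpha}$$
*on every instance. Each user sends one bit, through a channel fixed before any data are seen. Given the matrix $F$, the expected running time is $T\cdot\mathrm{poly}(d,A,\ln T)$.*

*Proof.* If $T<4d^2\ln(4A)$, any policy has regret at most $2T\le4d\sqrt{T\ln(4A)}$. Otherwise, Theorem 2 and Lemma 5 give
$$\mathrm{Reg}\lesssim\frac{d\sqrt T}\alpha\sum_{j\ge0}2^{-j}\sqrt{\ln(4^{j+1}A)}\lesssim\frac{d\sqrt{T\ln A}}\alpha .$$
A user computes $A$ Kashin representations by convex quadratic programming and replays $O(\ln T)$ elimination steps. The server makes $O(T)$ steps of the chain. ∎

Running time counts real arithmetic operations and draws from standard one-dimensional laws. The matrix $F$ depends only on $d$. It is not explicit, but a uniformly random choice works with probability $1-e^{-\Omega(d)}$.

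**Theorem 4.** *Fix $A\ge2$. For all $d,T\ge1$ and $\alpha\in(0,1]$, the minimax regret over $\alpha$-LDP policies, for the worst feature map, is*
$$\Theta\Big(\min\Big\{\frac{d\sqrt T}\alpha,\ \frac{T^{5/6}}{\alpha^{1/3}},\ T\Big\}\Big),$$
*with constants depending only on $A$.*

The first term is the minimum when $T\ge d^3/\alpha^2$, and its upper bound is Theorem 3. Dimension-free rates for shorter horizons were studied by Chen et al. (2025). We include a brief proof of the second term to confirm that it needs no logarithm.

**Remark.** For very large action sets, each user can first restrict to actions whose features form a $1/T$-net of their available features. This leaves at most $(3T)^d$ actions and adds at most $1$ to the regret. Thus $\ln A$ in Theorem 3 may be replaced by $\min\{\ln A,\ d\ln(3T)\}$.

## 5. Conclusion and future directions

For a bounded number of actions and i.i.d. contexts, the order of the minimax regret is now determined. We leave two questions open.

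### 5.1. Large action spaces

When $A$ grows, our bounds differ by a factor $\sqrt{\ln A}$.

**Question 1.** Is the regret $O(d\sqrt T/\alpha)$ uniformly over all action sets?

### 5.2. Generalized linear models

Identity (1) recovers the model because rewards are linear in the features.

**Question 2.** Can a bound free of logarithms be obtained for a nonlinear link function?

## References

- Ascolani F, Lavenant H, Zanella G (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Audibert JY, Bubeck S (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Beskos A, Papaspiliopoulos O, Roberts GO (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12.
- Brascamp HJ, Lieb EH (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Chen F, Chewi S, Daskalakis C, Rakhlin A (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
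- Chen F, Li J, Rakhlin A, Simchi-Levi D (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.
- Chen F, Rakhlin A (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Chen WN, Kairouz P, Özgür A (2020). Breaking the communication-privacy-accuracy trilemma. *NeurIPS*.
- Duchi JC, Jordan MI, Wainwright MJ (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
- Feldman V, Guzmán C, Vempala S (2021). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *Math. Oper. Res.* 46.
- Foster DJ, Agarwal A, Dudík M, Luo H, Schapire RE (2018). Practical contextual bandits with regression oracles. *ICML*.
- Foster DJ, Rakhlin A (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
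- Han Y, Liang Z, Wang Y, Zhang J (2021). Generalized linear bandits with local differential privacy. *NeurIPS*.
- Kang Y, et al. (2025). Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751.
- Karlin S, Proschan F, Barlow RE (1961). Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11.
- Kipnis C, Varadhan SRS (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.
- Lee YT, Shen R, Tian K (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Li J, Simchi-Levi D, Wang Y (2024). On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413.
- Li Y, Wang Y, Zhou Y (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Lovász L, Vempala S (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
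- Lyubarskii Y, Vershynin R (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56.
- Nesterov Y, Nemirovskii A (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Richard H (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
- Zheng K, Cai T, Huang W, Li Z, Wang L (2020). Locally differentially private (contextual) bandits learning. *NeurIPS*.

# Supplementary materials

## EC.1. Results used from the literature

**Fact 1** (Duchi et al. 2018, Theorem 1). For an $\alpha$-LDP channel $Q$ and input laws $p,p'$,
$$\mathrm{KL}(pQ\|p'Q)\le4(e^\alpha-1)^2\,\mathrm{TV}(p,p')^2 .$$
For $\alpha\le1$ the right side is at most $12\alpha^2\,\mathrm{TV}(p,p')^2$.

**Fact 2** (Karlin et al. 1961; Lovász and Vempala 2007). Linear images of log-concave laws are log-concave. A symmetric log-concave real variable $X$ with variance $s^2>0$ has density at most $1/s$ and satisfies $\mathbb EX^4\le6s^4$. By Hölder's inequality, it follows that $\mathbb E|X|\ge s/\sqrt6$.

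**Fact 3** (Brascamp and Lieb 1976). If $\pi\propto e^{-W}$, where $W$ is $C^2$ and strongly convex, then $\mathrm{Var}_\pi\langle q,z\rangle\le\mathbb E_\pi[q^\top(\nabla^2W)^{-1}q]$ for every vector $q$.

**Fact 4** (Ascolani et al. 2024, Theorem 3.1). Let $\pi\propto e^{-W}$ on $\mathbb R^k$, where $W$ is $C^2$, $\nabla^2W\succeq aI$ with $a>0$, and $\partial_{ii}W\le b$ for every $i$. Let $p_{-i}$ denote the marginal of $p$ without coordinate $i$. Then
$$\sum_i\mathrm{KL}(p_{-i}\|\pi_{-i})\le(k-a/b)\,\mathrm{KL}(p\|\pi).$$
When $\mathrm{KL}(p\|\pi)<\infty$, the chain rule rewrites this as
$$\mathrm{KL}(p\|\pi)\le\frac ba\sum_{i=1}^k\mathbb E_{u\sim p}\,\mathrm{KL}\big(p(\cdot\mid u_{-i})\,\|\,\pi(\cdot\mid u_{-i})\big).$$

**Fact 5** (Foster and Rakhlin 2020, Lemma 3). For any $\hat f\in\mathbb R^A$ and $\gamma>0$, inverse gap weighting gives a distribution $p$ on actions such that, for all $f\in\mathbb R^A$,
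$$\sum_ap_a\big(\max_{a'}f_{a'}-f_a\big)\le\frac{2A}\gamma+\frac\gamma4\sum_ap_a(\hat f_a-f_a)^2 .$$

## EC.2. Proof of Theorem 1

Let $\mathcal X$ be the unit ball, with $\phi(x,1)=x$ and $\phi(x,a)=-x$ for $a\ge2$. Put $p=\max\{1,d-1\}$, $n=\lfloor T/L\rfloor$ and
$$\eta=\min\Big\{\frac p{8\alpha\sqrt n},\ \frac1{3^{L+1}\sqrt p}\Big\}.$$
Draw independent uniform signs $s_{ij}$ for $i\le p$ and $j\le L$. Set
$$\theta^*_0=\tfrac12,\qquad\theta^*_i=\frac1{2\sqrt p}\sum_{j\le L}s_{ij}3^{-j},$$
and let $\theta_i^{<j}$ be the same expression with the sum stopped before $j$.

Stage $j$ lasts $n$ periods, with any leftover periods appended to stage $L$. In stage $j$ an index $i\in[p]$ is drawn uniformly, and the context is
$$x=2\sqrt p\,3^j\eta\,\big(e_i-2\theta_i^{<j}e_0\big).$$
When $L=1$ the coordinate $e_0$ is unused and can be dropped, which covers $d=1$. Both $x$ and $\theta^*$ lie in the unit ball. Rewards take values $\pm1$. Action 1 has mean $\eta\sum_{k\ge j}s_{ik}3^{j-k}$, which has sign $s_{ij}$ and magnitude at least $\eta/2$. A wrong action therefore costs at least $\eta$.

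Now flip $s_{ij}$. The context laws in stages $k\le j$ do not change. Given the past messages and the seed, the law of $(x_t,a_t,y_t)$ in stage $k\le j$ changes by at most $\eta3^{k-j}/p$ in total variation. By Fact 1 and the chain rule, the two transcripts through stage $j$ have divergence at most
$$12\alpha^2n\,\frac{\eta^2}{p^2}\sum_{k\le j}9^{k-j}\le\frac14 .$$
By Pinsker's inequality, their total variation is below $1/2$.

In a period of stage $j$ with index $i$, the two instances have the same context and disjoint sets of optimal actions. The error probability, averaged over $s_{ij}$, is thus at least $1/4$. The average regret is at least $Ln\eta/4\ge T\eta/8$. The claim follows from $d/2\le p\le d$ and $n\le T/L$. ∎

## EC.3. Proof of Theorem 2

Each user sends one private message, so the policy is $\alpha$-LDP. Regret is nonnegative in every period. We may therefore bound the regret of running all epochs to completion and then playing $T$ further periods.

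Let $x$ be a fresh context, and define
$$R_\tau=\max_{a,a'\in S_\tau(x)}g(x,a,a'),\qquad e_\tau=(R_\tau-4w_\tau(x))_+,\qquad l_\tau=\max_{a\in\mathcal A}f^*(x,a)-\max_{a\in S_\tau(x)}f^*(x,a).$$
Any action in $S_\tau(x)$ has regret at most $l_\tau+e_\tau+4w_\tau(x)$, and $e_1=l_1=0$. Write $W_\tau=\mathbb Ew_\tau(x)$, $\mathcal E_\tau=\mathcal E(n_\tau,\delta_\tau)$ and $\ell_\tau=\ln(A/\delta_\tau)\ge\ln8$.

Say that epoch $\tau$ *succeeds* if (a) and (b) of Definition 2 hold at $x$. Given $x$ and the earlier epochs, it fails with probability at most $\delta_\tau$.

**Widths.** Since $w_{\tau+1}=\min\{w_\tau,\Delta\}$, we have $W_{\tau+1}\le\mathcal E_\tau+W_\tau/4$. Since $\ell_\tau=\ell_{\tau+1}+\ln4$, we have $\mathcal E_\tau\le3\mathcal E_{\tau+1}$. The number $n_1/4$ is not in the schedule, so $n_1\le32d^2\ell_1$, and hence $W_1=1/2\le12\mathcal E_1$. Induction gives
$$W_\tau\le12\mathcal E_\tau\quad(\tau\le\tau_0),\qquad W_{\tau_0+1}\le4\mathcal E_{\tau_0}. \tag{2}$$
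In particular, the allowance $\chi_\tau$ of epoch $\tau$ satisfies $\mathbb E\chi_\tau\lesssim\delta_\tau\mathcal E_\tau$.

**One elimination step.** We suppress $x$. If $\Delta>w_\tau$, nothing changes. Suppose $\Delta\le w_\tau$ and the epoch succeeds. Let $a^\circ$ be a best action in $S_\tau$.

For every $a'\in S_\tau$ we have $\hat g(a',a^\circ)\le\Delta+\chi_\tau$. The choice of $\hat a$ then gives $\hat g(a^\circ,\hat a)\le\Delta+\chi_\tau$, so $g(a^\circ,\hat a)\le2\Delta+2\chi_\tau$. Each retained action $a$ has $g(\hat a,a)\le2\Delta+\chi_\tau$. Thus $R_{\tau+1}\le4\Delta+3\chi_\tau$, which means $e_{\tau+1}\le3\chi_\tau$.

The action $\hat a$ is always retained. If $a^\circ$ is removed, then $\hat g(\hat a,a^\circ)>\Delta$, so $g(a^\circ,\hat a)\le\chi_\tau$. Hence $l_{\tau+1}\le l_\tau+\chi_\tau$.

If the epoch fails, both $e_{\tau+1}$ and $l_{\tau+1}-l_\tau$ are at most $R_\tau\le e_\tau+4w_\tau$. Combining the cases,
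$$\mathbb Ee_{\tau+1}\le\mathbb Ee_\tau+3\mathbb E\chi_\tau+4\delta_\tau W_\tau,\qquad \mathbb El_{\tau+1}\le\mathbb El_\tau+\mathbb E\chi_\tau+\delta_\tau(\mathbb Ee_\tau+4W_\tau).$$

**Summation.** Let $Z=\sum_\tau\delta_\tau\mathcal E_\tau=(4T)^{-1}\sum_\tau n_\tau\mathcal E_\tau$. By (2) and $\sum_\tau\delta_\tau\le1/3$, the recursions give $\mathbb Ee_\tau\lesssim Z$ and $\mathbb El_\tau\lesssim Z$ for all $\tau\le\tau_0+1$.

The length of epoch $\tau$ has mean $O(n_\tau)$. It is independent of the earlier epochs and of the contexts that arrive during it. Therefore
$$\mathrm{Reg}\lesssim\sum_\tau n_\tau(Z+\mathcal E_\tau)+T(Z+\mathcal E_{\tau_0})\lesssim\sum_\tau n_\tau\mathcal E_\tau .\qquad∎$$

## EC.4. Proofs of results regarding the GIR method

All densities below have Gaussian tails, and their potentials have gradients of linear growth. This justifies each integration by parts.

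### EC.4.1. Proof of Lemma 1

**(a)** The functions $f_x$ and $r_x$ are even and convex, so $U$ is too. Every $v\in\Gamma(x)$ has $\|v\|_\infty\le D^{-1/2}$.

Let $v^*$ be the vector attaining $f_x(z+hG)$, which is almost surely unique. The Gaussian average of $f_x$ is smooth, with
$$\nabla\,\mathbb E_Gf_x(z+hG)=\mathbb Ev^*,\qquad\partial_{ii}\,\mathbb E_Gf_x(z+hG)=\frac{\mathbb E[v_i^*G_i]}h\le\frac1{h\sqrt D}. \tag{3}$$

With $\tilde w=w(x)+h$, direct differentiation gives
$$\nabla r_x=\frac{M_xz}{r_x},\qquad \frac{\tilde w^2M_x}{r_x^3}\ \preceq\ \nabla^2r_x=\frac{M_x}{r_x}-\frac{M_xzz^\top M_x}{r_x^3}\ \preceq\ \frac{M_x}h. \tag{4}$$
The lower bound uses $M_xzz^\top M_x\preceq(z^\top M_xz)M_x$. Since $(M_x)_{ii}\le1/D$, we get $|\partial_ir_x|\le D^{-1/2}$ and $\partial_{ii}r_x\le1/(Dh)$. These bounds are uniform in $x$, so they pass to $U$.

**(b)** Convexity and the trace of (1) give
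$$\mathbb E_\nu U-U(0)\le\mathbb E_\nu\langle z,\nabla U\rangle\le D/\beta .$$
We also have $\mathbb E_Gf_x(z+hG)\ge f_x(z)$ by Jensen's inequality, $r_x(z)\ge r_x(0)$, and $\mathbb E_Gf_x(hG)\le h\sqrt D\le D/\beta$. Hence $\mathbb E_x\mathbb E_\nu f_x\le3D/\beta$. By Fact 2, $\sigma(x)\le\sqrt6\,\mathbb E_\nu f_x$, and $3\sqrt6<8$.

**(c)** Since $\nabla^2V\succeq\kappa I$, Fact 3 gives $\Sigma\preceq I/\kappa$. For any vector $q$, it follows that
$$\langle q,\kappa\Sigma\vartheta\rangle\le\kappa\|q\|_\Sigma\|\vartheta\|_\Sigma\le K\sqrt\kappa\,\|q\|_\Sigma. \tag{5}$$

**(d)** Let $H(x)=\mathbf 1\{\sigma(x)\le w(x)\}$. Let $v(x)\in\Gamma(x)$ attain $\mu(x)$, and set $q=\mathbb E_x[Hv]$. Then $\mathbb E_x[H\mu]=\langle q,\kappa\Sigma\vartheta\rangle$.

By (4) and $M_x\succeq A^{-2}v(x)v(x)^\top$,
$$\nabla^2V(z)\succeq\frac\beta{2A^2}\,\mathbb E_x\Big[\frac{\tilde w^2\,vv^\top}{r_x(z)^3}\Big].$$
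For any $u\in\mathbb R^D$, Cauchy–Schwarz over $x$ gives
$$\langle q,u\rangle^2\le\mathbb E_x\Big[\frac{Hr_x^3}{\tilde w^2}\Big]\,\mathbb E_x\Big[\frac{\tilde w^2\langle v,u\rangle^2}{r_x^3}\Big]\le\frac{2A^2}\beta\,\mathbb E_x\Big[\frac{Hr_x^3}{\tilde w^2}\Big]\,u^\top\nabla^2V\,u .$$
Taking $u=(\nabla^2V)^{-1}q$ yields
$$q^\top(\nabla^2V)^{-1}q\le\frac{2A^2}\beta\,\mathbb E_x\Big[\frac{Hr_x^3}{\tilde w^2}\Big].$$

If $H(x)=1$, Jensen's inequality and Fact 2 give $\mathbb E_\nu r_x^4\le2\tilde w^4+12\sigma(x)^4\le14\tilde w^4$. Hence $\mathbb E_\nu r_x^3\le8\tilde w^3$. Fact 3 now gives
$$\|q\|_\Sigma^2\le\frac{16A^2}\beta\,\mathbb E_x\tilde w\le\frac{16A^2}D\Big(\mathbb E_xw+\frac D\beta\Big)^2,$$
where we used $h\le D/\beta$. Substituting into (5) completes the proof. ∎

### EC.4.2. Proof of Proposition 1

The mean of $b$ lies in $[-\epsilon,\epsilon]$. Likelihood ratios are therefore at most $(1+\epsilon)/(1-\epsilon)\le e^\alpha$.

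By symmetry of $\Gamma(x)$, the probabilities in the second branch of step 1 sum to $|S(x)|^{-2}\sum_v|\langle v,z\rangle|/r_x(z)\le1$. The same symmetry shows that the selected $v_{aa'}$ has mean $M_xz/r_x(z)$ in this branch. By (3) and (4), its overall mean is $\nabla U(z)$.

Given the context and the pair, average over $s$. The mean of $sb$ is $\epsilon\langle v_{aa'},\vartheta\rangle$ for $i=0$, and $\epsilon\sqrt D\,(v_{aa'})_i$ for $i\ge1$. ∎

### EC.4.3. Proof of Lemma 2

**Cost.** The variable $|\xi|/\varsigma$ has the law $N(\varsigma/h,1)$ conditioned to be positive. Since $\varsigma\le h$, its mean is at most $1+\sqrt{2/\pi}<2$. Hence $\mathbb EN\le4$, and $\Pr[N=0]\ge e^{-4}$ by Jensen's inequality.

**Exactness.** Fix $(i,z_{-i},\omega)$ and write $U_i(t)=U(z_{-i},t)$. By Proposition 1, each output equals $\mathrm{sign}(\xi)$ with probability
$$\frac12+\frac{\epsilon\sqrt D}{2|\xi|}\big(U_i(c+\xi)-U_i(c)\big).$$
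By Poisson thinning and $\epsilon\sqrt D/h=\beta$, the proposal is accepted with probability
$$\exp\big(-|\xi|/h-\beta U_i(c+\xi)+\beta U_i(c)\big).$$
Multiply this by the density of $\xi$. An accepted value $t=c+\xi$ then has density proportional to
$$\exp\Big(-\beta U_i(t)-\frac{(t-c)^2}{2\varsigma^2}\Big)\ \propto\ \exp\Big(-\beta U_i(t)-\frac{\lambda t^2}2-\frac{(t-\omega)^2}{2h^2}\Big).$$
This is the conditional law of $z_i$ given $(z_{-i},\omega)$ under $\nu_\lambda$.

The overall acceptance probability $\rho_i$ depends only on $(z_{-i},\omega)$, and $\rho_i\ge\Pr[N=0]\ge e^{-4}$. Consequently
$$\langle f,P_\lambda f'\rangle_{\nu_\lambda}=\frac1D\sum_i\mathbb E\big[(1-\rho_i)ff'+\rho_i(\mathbb E_if)(\mathbb E_if')\big].$$
This formula proves reversibility, positivity and (a).

**Entropy.** Assume $\mathrm{KL}(p\|\nu_\lambda)<\infty$. On $\mathbb R^{2D}$, consider
$$W(z,\boldsymbol\omega)=V_\lambda(z)+\|z-\boldsymbol\omega\|^2/(2h^2).$$
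By Lemma 1(a), its diagonal second derivatives are at most $\epsilon h^{-2}+\lambda+h^{-2}\le3h^{-2}$. It is $(\lambda/3)$-strongly convex, because $\lambda h^2\le1$ implies
$$\|u\|^2+\|u'\|^2\le3\|u\|^2+2\|u-u'\|^2\le\frac3\lambda\Big(\lambda\|u\|^2+\frac{\|u-u'\|^2}{h^2}\Big).$$

Apply Fact 4 to the law with $z\sim p$ and $\boldsymbol\omega\mid z\sim N(z,h^2I)$. Its divergence from the measure proportional to $e^{-W}$ equals $\mathrm{KL}(p\|\nu_\lambda)$. The terms for the coordinates of $\boldsymbol\omega$ vanish. Under both laws, the conditional distribution of $z_i$ depends only on $(z_{-i},\omega_i)$. Let $k_i$ be the expected divergence between these two conditionals. Fact 4 gives
$$\sum_ik_i\ge\frac{\lambda h^2}9\,\mathrm{KL}(p\|\nu_\lambda).$$

A step in coordinate $i$ preserves $(z_{-i},\omega)$. It mixes the conditional law of $z_i$ with the target conditional, giving the target weight $\rho_i\ge e^{-4}$. By convexity of KL, the chain rule and data processing, the divergence falls by at least $e^{-4}k_i$. Average over $i$, using convexity again. Since $h^2/D=1/n$ and $9e^4<500$, this proves (b).

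**Operator norm.** Apply (b) to $p=(1+tf)\nu_\lambda$, with $f$ bounded and of mean zero, and let $t\to0$. This gives $\|P_\lambda f\|^2\le(1-\frac\lambda{500n})\|f\|^2$. Bounded functions are dense in $L^2(\nu_\lambda)$, so (c) follows. ∎

### EC.4.4. Proof of Lemma 3

The function $U$ is 1-Lipschitz, minimized at $0$, and nondecreasing along rays from $0$. Since $\lambda_R\ge1/(2h^2)$,
$$\mathrm{KL}\big(N(0,I/\lambda_R)\,\|\,\nu_{\lambda_R}\big)\le\beta\,\mathbb E_{z\sim N(0,I/\lambda_R)}[U(z)-U(0)]\le\beta h\sqrt{2D}\le D .$$

Let $Z_\lambda=\int e^{-V_\lambda}$. Substituting $z\mapsto\sqrt2z$ shows that $Z_\lambda\le2^{D/2}Z_{2\lambda}$. Therefore
$$\mathrm{KL}(\nu_{2\lambda}\|\nu_\lambda)\le\ln(Z_\lambda/Z_{2\lambda})\le D .$$

Suppose stage $r$ starts from $\nu_{\lambda_{r+1}}$, or from the Gaussian if $r=R$. By Lemma 2(b) and Pinsker's inequality, it ends within total variation $\delta2^{-r-2}$ of $\nu_{\lambda_r}$. Markov kernels contract total variation, so the errors of the stages add up to at most $\delta/2$.

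Since $n/\lambda_r\ge1$, rounding up at most doubles the length of a stage. The total number of steps is at most a constant times
$$\frac n\kappa\sum_{r\ge0}2^{-r}\Big(1+r+\ln D+\ln\frac1\delta\Big)\lesssim n .\qquad∎$$

### EC.4.5. Proof of Lemma 4

Write $P=P_\kappa$, $\mathcal D=\mathcal D_\kappa$ and $s=\|v\|_\Sigma$. Let $z_1,\dots,z_J$ be the states of the block, and let $o_1,\dots,o_J$ be the outputs of its reward queries. Put
$$\Phi(z)=\beta\langle v,z\rangle\langle\nabla U(z),\vartheta\rangle .$$
By (1), $\mathbb E_\nu\Phi=\langle v,\vartheta-\kappa\Sigma\vartheta\rangle$. By Proposition 1,
$$\langle v,\hat\vartheta_j\rangle=\frac1J\sum_t\Phi(z_t)+\frac{\sqrt n}J\sum_t\langle v,z_t\rangle\big(o_t-\mathbb E[o_t\mid z_t]\big). \tag{6}$$

Reward queries use their own users and do not influence the chain. Given the path, the terms of the second sum are therefore independent and centered. That sum contributes variance at most $ns^2/J\le ms^2$.

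For the first sum, we claim that every $f\in L^2(\nu)$ satisfies
$$\mathrm{Cov}_\nu(\Phi,f)^2\lesssim ns^2\,\mathcal D(f). \tag{7}$$
Split $\Phi=\Phi_1-\Phi_2$, where $\Phi_1=\langle v,z\rangle\langle\nabla V,\vartheta\rangle$ and $\Phi_2=\kappa\langle v,z\rangle\langle\vartheta,z\rangle$.

**The term $\Phi_2$.** Cauchy–Schwarz, Fact 2 and $\Sigma\preceq I/\kappa$ give $\mathbb E\Phi_2^2\le6K^2\kappa s^2$. Lemma 2(c) gives $\mathrm{Var}f\le(1000n/\kappa)\mathcal D(f)$. Multiplying the two bounds proves (7) for $\Phi_2$.

**The term $\Phi_1$.** Here subscripts on $z$ denote coordinates. Let $\omega\sim N(z_i,h^2)$ and
$$Y_i=\partial_iV(z)+(z_i-\omega)/h^2 .$$
This is the negative logarithmic derivative of the conditional density of $z_i$ given $(z_{-i},\omega)$. Integration by parts gives $\mathbb E_i[\langle v,z\rangle Y_i]=v_i$. Also $\mathbb E[Y_i\mid z]=\partial_iV$. Together these imply
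$$\mathrm{Cov}\big(f,\langle v,z\rangle\partial_iV\big)=\mathbb E\big[(f-\mathbb E_if)\langle v,z\rangle Y_i\big].$$

By Lemma 1(a),
$$\mathbb E[Y_i^2\mid z]\le h^{-2}+2\beta^2/D+2\kappa^2z_i^2\le2h^{-2}+2\kappa^2z_i^2 .$$
Fact 2 then yields $\mathbb E[\langle v,z\rangle^2Y_i^2]\le(2h^{-2}+12\kappa)s^2\le14s^2/h^2$. Sum over $i$ with weights $\vartheta_i$. By Cauchy–Schwarz and Lemma 2(a),
$$\mathrm{Cov}(\Phi_1,f)^2\le\frac{14K^2s^2}{h^2}\sum_i\mathbb E(f-\mathbb E_if)^2\le14e^4K^2\,ns^2\,\mathcal D(f).$$
This proves (7).

**Conclusion.** Let $\bar\Phi=\Phi-\mathbb E_\nu\Phi$ and $f=(I-P)^{-1}\bar\Phi$, which exists by Lemma 2(c). Then $\mathrm{Cov}(\Phi,f)=\mathcal D(f)=\langle\bar\Phi,f\rangle$, so (7) gives $\langle\bar\Phi,f\rangle\lesssim ns^2$. Since $P$ is positive semidefinite, all autocovariances are nonnegative. Hence
$$\mathrm{Var}\Big(\frac1J\sum_t\Phi(z_t)\Big)\le\frac2J\sum_{k\ge0}\langle\bar\Phi,P^k\bar\Phi\rangle=\frac2J\langle\bar\Phi,f\rangle\lesssim ms^2 .$$
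Together with (6), this proves the lemma. ∎

### EC.4.6. Proof of Lemma 5

**Privacy and cost.** Privacy follows from Proposition 1, and Query plays only active actions. The number of steps and reward queries is deterministic. It is $O(n)$ by Lemma 3 and $m\lesssim\ell\le\kappa\le n$. In each step, $(i,\xi,N)$ is drawn without reference to $S$, $w$ or the data, and $\mathbb EN\le4$. So the seed determines both the number of periods and all channel indices.

**Most blocks are accurate.** Suppose for now that the first block starts exactly from $\nu$. Fix $v\ne0$. Call block $j$ *good* if
$$|\langle v,\hat\vartheta_j-\vartheta+\kappa\Sigma\vartheta\rangle|\le C_0\sqrt m\,\|v\|_\Sigma\qquad\text{and}\qquad2^{-13}\le\frac{|\langle v,\zeta_j\rangle|}{\|v\|_\Sigma}\le2^6 ,$$
and *bad* otherwise. By Lemma 4, Fact 2 and Chebyshev's inequality, a block is bad with probability at most $2^{-10}$ for a large absolute constant $C_0$.

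The blocks are dependent, so we bound joint probabilities by operator norms. Define
$$Bf(z)=\mathbb E\big[\mathbf 1\{\text{block is bad}\}\,f(\text{final state})\ \big|\ \text{initial state }z\big].$$
On $L^2(\nu)$ we have $\|B\|\le1$, since $|Bf|\le P^J|f|$. We also have $\|B1\|\le2^{-5}$, since $0\le B1\le1$ and $\mathbb E_\nu B1\le2^{-10}$.

For $k\ge4000n/\kappa$, Lemma 2(c) shows that $P^k$ has norm at most $e^{-4}<2^{-5}$ on mean-zero functions. Splitting $f$ into its mean and the remainder gives $\|BP^k\|\le1/16$.

The probability that $r$ specified blocks are all bad has the form $\langle1,BP^{k_1}\cdots BP^{k_r}1\rangle$ with all exponents at least $4000n/\kappa$. It is therefore at most $16^{-r}$. So a majority of blocks is bad with probability at most $2^m16^{-m/2}=2^{-m}$.

Now fix $x$. Take a union bound over the at most $A^2$ vectors in $\Gamma(x)$, noting that zero vectors cause no error. Add the total variation error from Lemma 3. With probability at least $1-\delta$,
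$$2^{-13}C_1\sqrt\ell\,\sigma(x)\le\Delta(x)\le2^6C_1\sqrt\ell\,\sigma(x), \tag{8}$$
$$|\hat g(x,a,a')-g(x,a,a')|\le2C_0\sqrt m\,\sigma(x)+2\mu(x)\qquad\text{for all }a,a'\in S(x). \tag{9}$$

**Widths.** Since $m\lesssim\ell$, we can choose an absolute $C_1$ so that (8) implies
$$\Delta(x)\ge\big(1+2C_0\sqrt m+2K\sqrt{5\ell}\big)\,\sigma(x). \tag{10}$$
Set $\bar\Delta=2^6C_1\sqrt\ell\,\sigma$. Since $D/\beta=6d/(\alpha\sqrt n)$, Lemma 1(b) gives $\mathbb E_x\bar\Delta\le\mathcal E(n,\delta)$ for a suitable absolute $C_*$. This proves property (a).

**Bias.** For property (b) there are two cases.

*Case 1: $D\le(A/\delta)^4$.* Then $\kappa\le5\ell$. By Lemma 1(c) and (10), the right side of (9) is at most $\Delta(x)$. Take $\chi=0$.

*Case 2: $D>(A/\delta)^4$.* Take $\chi=2\mu\,\mathbf 1\{\sigma\le w\}$. If $\Delta(x)\le w(x)$, then $\sigma(x)\le w(x)$ by (10). The right side of (9) is then at most $\Delta(x)+\chi(x)$.

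In this case $A\le\delta D^{1/4}$ and $\kappa\le\frac54\ln D\le\sqrt D$, so $A\sqrt{\kappa/D}\le\delta$. Lemma 1(d) gives
$$\mathbb E_x\chi\le8K\delta\big(\mathbb E_xw+D/\beta\big)\lesssim\delta\big(\mathbb E_xw+\mathcal E(n,\delta)\big).\qquad∎$$

## EC.5. Proof of Theorem 4

Let $k=\lceil(\alpha^2T)^{1/3}\rceil$. The lower bound follows from Theorem 1 with $L=1$, applied in a subspace of dimension $\min\{d,k\}$.

For the upper bound, Theorem 3 gives the first term and $\mathrm{Reg}\le2T$ gives the third. It remains to achieve the second term when $\alpha^2T\ge1$.

Draw a public matrix $\Pi\in\mathbb R^{k\times d}$ with i.i.d. $N(0,1/k)$ entries. For $u$ in the unit ball, let $\bar u$ be the projection of $\Pi u$ onto the ball of radius $2$. For fixed $u,u'$ in the unit ball, $\langle\Pi u,\Pi u'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2/k$. By Chebyshev's inequality, $\Pr[\bar u\ne\Pi u]\le2/(9k)$. Since $|\langle\bar u,\bar u'\rangle-\langle u,u'\rangle|\le5$ always,
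$$\mathbb E\big(\langle\bar u,\bar u'\rangle-\langle u,u'\rangle\big)^2\le14/k. \tag{11}$$

Predict $\hat f_t(a)=\langle\bar\phi(x_t,a),\theta_t\rangle$ and draw $a_t$ as in Fact 5. Update $\theta_t$ by projected online gradient descent on the loss $(\hat f_t(a_t)-y_t)^2$, over the ball of radius $2$ in $\mathbb R^k$.

The gradient has norm at most $20$. The user divides it by $20$, takes its Kashin representation in dimension $k$, and reports a uniformly chosen coordinate by the randomized response of Section 4.3. After rescaling, the server holds an unbiased $\alpha$-LDP gradient estimate of norm $O(\sqrt k/\alpha)$. Gradient descent therefore has expected square-loss regret $O(\sqrt{kT}/\alpha)$ against $\bar\theta^*$.

Contexts are independent of $\Pi$, so (11) applies to each of the $A$ actions. Since $y_t$ has conditional mean $f^*(x_t,a_t)$,
$$\mathbb E\sum_t\big(\hat f_t(a_t)-f^*(x_t,a_t)\big)^2\lesssim\frac{\sqrt{kT}}\alpha+\frac{AT}k\lesssim\frac{AT}k .$$
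Fact 5 with $\gamma=\sqrt k$ now gives $\mathrm{Reg}\lesssim AT/\sqrt k\le A\,T^{5/6}\alpha^{-1/3}$. ∎
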